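\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\OO}{\widetilde O}
\newcommand{\at}[1]{\langle #1\rangle}

\title{A short proof of the selected-entry bound\\
for thin matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We give a short proof of the matrix multiplication theorem behind the
3SUM and APSP algorithms of Alman and Vassilevska Williams, in the form
stated by Karingula and Lovett. For each fixed $\tau\in(0,1]$ there is a
$\kappa$ such that, if $d^\kappa\le\min\{n,m\}$, then any $w\ge1$ entries
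of the product of an $n\times d$ and a $d\times m$ matrix of polynomially
bounded integers can be computed deterministically in time
$\OO((n+m)d^\kappa+d^\tau\sqrt{nmw})$.

We encode blocks of the two matrices as polynomials, and recover the
requested entries from the values of their products at zero and the sixth
roots of unity. A comparison of exponents and an averaging formula take the
place of the cancellation identity, the shared multiplication rule, and the
block recursion of Karingula and Lovett. The proof also gives
$\kappa=O(1/\tau)$ in place of their $O(1/\tau^2)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Alman and Vassilevska Williams~\cite{AV} showed that, on polynomially
bounded integers, 3SUM can be solved in truly subquadratic time and
all-pairs shortest paths (APSP) in truly subcubic time. Both results come
from an algorithm that computes a sparse set of entries of a thin matrix
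product. Karingula and Lovett~\cite{KL} then simplified that algorithm and
its analysis. We simplify it further, to an instance of polynomial
multiplication by evaluation and interpolation, with no loss in their
bounds.

\paragraph{Selected-entry matrix multiplication.}
The input consists of an $n\times d$ matrix $X$, a $d\times m$ matrix $Y$,
and a list of $w$ positions. The task is to output the entries of $XY$ at
these positions. The aim is to beat both $wd$, the cost of treating the
positions one at a time, and $nm$, the size of the whole product.

\begin{theorem}[Selected-entry matrix multiplication]\label{thm:main}
Fix $\tau\in(0,1]$ and put $\kappa=6\lceil26/\tau\rceil$. Suppose that
$d^\kappa\le\min\{n,m\}$, and that $X\in\Z^{n\times d}$ and
$Y\in\Z^{d\times m}$ have entries of magnitude $(n+m)^{O(1)}$. Then a
deterministic algorithm computes the entries of $XY$ at any $w\ge1$
distinct given positions in time
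\[
 \OO\bigl((n+m)d^\kappa+d^\tau\sqrt{nmw}\bigr).
\]
\end{theorem}

This is Theorem~1.1 of~\cite{KL}, where it is proved with
$\kappa=O(\tau^{-2})$. We also prove their finer combinatorial bound, in a
slightly stronger form (Theorem~\ref{thm:count}).

\paragraph{Fine grained algorithms.}
In 3SUM we must decide whether some three of $n$ given numbers add up to
zero. In APSP we must find all distances in a weighted directed graph on
$n$ vertices. Through existing reductions, Theorem~\ref{thm:main} recovers
the qualitative results of~\cite{AV}.

\begin{corollary}\label{cor:applications}
For some $\delta>0$, 3SUM on polynomially bounded integers can be solved
deterministically in time $O(n^{2-\delta})$, and APSP with polynomially
bounded integer weights and no negative cycle can be solved
deterministically in time $O(n^{3-\delta})$.
\end{corollary}

\subsection{Proof overview}

\paragraph{Selected-entry matrix multiplication.}
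The construction is already visible in one variable. Consider
\begin{equation}\label{eq:one-variable}
 \bigl(p_1x+p_2x^5+A(x^3)\bigr)\bigl(q_1x^5+q_2x+B(x^2)\bigr),
 \qquad \deg A\le1,\quad\deg B\le2.
\end{equation}
The coefficient of $x^6$ is $p_1q_1+p_2q_2$, whatever $A$ and $B$ are.
Also, as $x$ runs over the sixth roots of unity, $(x^3,x^2)$ runs over all
pairs of a square root and a cube root of unity. So a variable can be used
in two ways. Extracting its sixth coefficient sums over one bit of the
middle index. Setting it to a root of unity selects a binary digit of the
row index and a ternary digit of the column index.

For middle dimension $2^t$ we take $(k+1)t$ variables, and each output
entry uses $t$ of them in the first way. We name the entry by a point with
zeros in these $t$ coordinates and roots of unity elsewhere. To compute it,
we need the product of the two polynomials only at this point and at those
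obtained by turning some of its zeros into roots of unity. Points with
fewer than $t$ zeros are scarce: their number drops by a factor of at least
$k/6$ with each zero removed. Different entries must therefore share them,
and this is the saving.

\paragraph{Relation to earlier proofs.}
The simplest earlier proof that we know is that of Karingula and
Lovett~\cite{KL}. It verifies a cancellation identity, builds from it a
rule with shared and private products, applies the rule recursively to
matrix blocks, and counts requests at each depth and for each pattern of
steps. Here correctness is a comparison of exponents, all products are
values of a product polynomial, and there is a single set of points to
count.

Our contribution is the encoding~\eqref{eq:polynomials} and the proof it
allows. The source of the speedup is the same as in~\cite{AV,KL}.
Evaluating~\eqref{eq:one-variable} at zero and the sixth roots of unity is
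a variant, in a Fourier basis, of the $2\times3$ case of Sch\"onhage's
identity~\cite{Sch}. Passing to many variables corresponds to taking powers
of that identity, as in~\cite{Cop,AV}. Computing only what the requested
entries need, and bounding this work in two ways, is the central idea
of~\cite{AV}. From~\cite{KL} we take the form of the theorems, the
$2\times3$ shape, and the device of putting the choice of summing
coordinates into the row label. Their recursion in effect chooses one such
coordinate from each of $t$ groups. Allowing all $t$-subsets, as in the
approach of~\cite{Cop,AV}, accounts for our smaller $\kappa$. Our
interpolation step is Yates's algorithm~\cite{Yat}, trimmed in the manner
of Bj\"orklund, Husfeldt, Kaski, and Koivisto~\cite{BHKK}. For full matrix
products, embeddings into group algebras and the use of polynomial products
are well known; see~\cite{CU,Uzn}.

Majdoddin~\cite{Maj} and Alman, Nogler, and Vassilevska Williams~\cite{ANV}
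obtain savings for much larger middle dimensions than we consider.

\paragraph{Fine grained algorithms.}
We derive Corollary~\ref{cor:applications} through Offline Set
Disjointness, as in~\cite{KL}, and claim nothing new in this step. For 3SUM
alone, Chan, Itakura, Ma, and Yu~\cite{CIMY} present a simplified algorithm
that avoids matrix multiplication. Our simplification concerns the matrix
theorem.

\paragraph{Further research.}
The encoding rests on one small addition table
(Figure~\ref{fig:exponents}). Can other sets of exponents and evaluation
points give an equally short proof for the larger middle dimensions
of~\cite{Maj,ANV}?

\paragraph{AI methodology.}
The proof was developed and written by an AI model. It has not been
formally verified.

\paragraph{Organization.}
Section~\ref{sec:selected} proves Theorem~\ref{thm:main} and relies on none
of the papers cited above. Section~\ref{sec:applications} states the known
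reductions and deduces Corollary~\ref{cor:applications}.

\paragraph{Preliminaries.}
Let $[L]=\{1,\ldots,L\}$. The notation $\OO$ hides factors polylogarithmic
in the input size, and implied constants may depend on the fixed parameters
$k$ and $\tau$. Let $\mu_q\subset\C$ be the set of $q$th roots of unity, and
put $\Omega=\mu_6\cup\{0\}$.

For a tuple $x$ of length $L$ and $H\subseteq[L]$, let $x_H$ and $x_{-H}$ be
the subtuples of coordinates inside and outside $H$, in increasing order.
For tuples $y,e$ of equal length, $y^e$ is the monomial $\prod_iy_i^{e_i}$,
while $y^2$ and $y^3$ are the tuples of squares and cubes. We use the
inverse discrete Fourier transform: each function
$\varphi\colon\mu_q^r\to\C$ agrees with a polynomial of degree less than $q$
in each variable, whose coefficient of $y^e$ is
\begin{equation}\label{eq:dft}
 q^{-r}\sum_{u\in\mu_q^r}\varphi(u)\,u^{-e}.
\end{equation}

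\section{Selected-entry matrix multiplication}\label{sec:selected}

We deduce Theorem~\ref{thm:main} from the following bound.

\begin{theorem}[Combinatorial bound]\label{thm:count}
Fix an integer $k\ge9$. Suppose that $d^{6k}\le\min\{n,m\}$, and that
$X\in\Z^{n\times d}$ and $Y\in\Z^{d\times m}$ have entries of magnitude
$(n+m)^{O(1)}$. Put $t=\lceil\log_2d\rceil$. Then a deterministic algorithm
computes the entries of $XY$ at any $w\ge1$ distinct given positions in time
\begin{equation}\label{eq:count}
 \OO\left((n+m)d^{6k}
 +\sum_{s=0}^t6^s\min\left\{\binom ts w,\ \frac{nm}{k^s}\right\}\right).
\end{equation}
\end{theorem}

This contains Theorem~2.1 of~\cite{KL}, which assumes $k\ge81$ and has the
factor $\binom ts$ on both terms of the minimum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:count} with $k=\lceil26/\tau\rceil$. A minimum is at
most the geometric mean, so each of the $t+1$ summands is at most
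\[
 \sqrt{nmw\binom ts\Bigl(\frac{36}k\Bigr)^s}
 \le\sqrt{nmw}\,\Bigl(1+\frac{36}k\Bigr)^{t/2}
 \le\sqrt{nmw}\;e^{18t/k}.
\]
Since $18/26<\ln2$, the last factor is at most $2^{\tau t}\le2d^\tau$.
\end{proof}

\paragraph{Proof idea.}
Lemma~\ref{lem:rule} turns the entries of a block of $XY$ into coefficients
of a product of two polynomials. Lemma~\ref{lem:extract} extracts such
coefficients from values on a suitable set of points. Theorem~\ref{thm:count}
follows by counting these points.

\subsection{The multiplication rule}

Let $p\in\C[x_1,\ldots,x_L]$ and $z\in\Omega^L$. Define the number
$p\at z$ by eliminating each variable $x_\ell$ as follows:
\begin{center}
if $z_\ell=0$, take the coefficient of $x_\ell^6$;\qquad
otherwise, substitute $x_\ell=z_\ell$.
\end{center}
Operations on different variables commute, so their order does not matter.

\begin{lemma}[Entries as coefficients]\label{lem:rule}
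For integers $k,t\ge1$, put $L=(k+1)t$, $R=\binom Lt2^{kt}$, and $S=3^{kt}$.
\begin{enumerate}
 \item \textbf{Positions:} The positions of an $R\times S$ matrix can be
 identified with the points of $\Omega^L$ that have exactly $t$ zeros.
 \item \textbf{Polynomials:} Each $U\in\Z^{R\times2^t}$ determines a
 polynomial $f_U$, and each $V\in\Z^{2^t\times S}$ a polynomial $g_V$, of
 degree at most $5$ in each of $x_1,\ldots,x_L$. Their values on $\Omega^L$
 can be tabulated in $O(L\cdot42^L)$ operations.
 \item \textbf{Reconstruction:} The entry of $UV$ at position $z$ is
 $(f_Ug_V)\at z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Positions.}
Label the rows by pairs $(H,u)$, where $H\subseteq[L]$ has size $t$ and
$u\in\mu_2^{kt}$. Label the columns by $v\in\mu_3^{kt}$. A point $z$ with
zero set $H$ stands for row $(H,z_{-H}^3)$ and column $z_{-H}^2$. This is a
bijection, because $\xi\mapsto(\xi^3,\xi^2)$ is a bijection from $\mu_6$ to
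$\mu_2\times\mu_3$.

\textbf{Polynomials.}
Label the middle index by $\gamma\in\{1,5\}^t$, and let $\bar\gamma$ have
coordinates $6-\gamma_i$. By~\eqref{eq:dft}, there are polynomials
$A_{H,\gamma}$ and $B_\gamma$, of degree at most $1$ and at most $2$
respectively in each variable, with
\[
 A_{H,\gamma}(u)=U_{(H,u),\gamma},\qquad B_\gamma(v)=V_{\gamma,v}
\]
for all $u\in\mu_2^{kt}$ and $v\in\mu_3^{kt}$. Summing over all $H$ of size
$t$ and all $\gamma$, define
\begin{equation}\label{eq:polynomials}
 f_U(x)=\sum_{H,\gamma}x_H^{\gamma}\,A_{H,\gamma}(x_{-H}^3),
 \qquad
 g_V(x)=\sum_{H,\gamma}x_H^{\bar\gamma}\,B_\gamma(x_{-H}^2).
\end{equation}
In either sum, a monomial determines its summand through its exponents
equal to $1$ or $5$. Thus each of the $6^L$ coefficients is zero or is
given by~\eqref{eq:dft}, a sum of at most $3^L$ terms. Each of the $7^L$
values is then a sum of $6^L$ terms. Direct computation takes $O(L)$
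operations per term.

\textbf{Reconstruction.}
Let $z$ have zero set $H$, with $|H|=t$. Multiply a monomial from summand
$(H',\gamma')$ of $f_U$ by one from summand $(H'',\gamma'')$ of $g_V$. The
exponent of $x_\ell$ in the first is $1$ or $5$ if $\ell\in H'$, and $0$ or
$3$ otherwise. In the second it is $5$ or $1$ if $\ell\in H''$, and $0$, $2$,
or $4$ otherwise. These can add up to $6$ only as $1+5$ or $5+1$
(Figure~\ref{fig:exponents}).

So exponent $6$ at every $\ell\in H$ requires $H\subseteq H'\cap H''$. As
all three sets have size $t$, it occurs exactly when $H'=H''=H$ and
$\gamma'=\gamma''$. Therefore
\[
 (f_Ug_V)\at z=\sum_\gamma A_{H,\gamma}(z_{-H}^3)\,B_\gamma(z_{-H}^2)
 =(UV)_{(H,z_{-H}^3),\,z_{-H}^2}.\qedhere
\]
\end{proof}

\begin{figure}[htbp]
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{cc|ccc|cc}
 & & \multicolumn{3}{c|}{\ell\notin H''} & \multicolumn{2}{c}{\ell\in H''}\\
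 & + & 0 & 2 & 4 & 5 & 1\\ \hline
 \ell\notin H' & 0 & 0 & 2 & 4 & 5 & 1\\
               & 3 & 3 & 5 & 7 & 8 & 4\\ \hline
 \ell\in H'    & 1 & 1 & 3 & 5 & \boxed{6} & 2\\
               & 5 & 5 & 7 & 9 & 10 & \boxed{6}
\end{array}
\]
\caption{The exponent of $x_\ell$ in a monomial of $f_U$ (rows), in a
monomial of $g_V$ (columns), and in their product.}
\label{fig:exponents}
\end{figure}

\subsection{The computation}

The average of $\xi^j$ over $\xi\in\mu_6$ is $1$ if $6\mid j$ and $0$
otherwise. Hence, for a univariate polynomial $h$ of degree less than $12$,
\begin{equation}\label{eq:average}
 \text{coefficient of $x^6$ in $h$}
 \;=\;\frac16\sum_{\xi\in\mu_6}h(\xi)\;-\;h(0).
\end{equation}
We apply this to one variable at a time. Write $z^{\ell\gets\xi}$ for $z$
with coordinate $\ell$ replaced by $\xi$. Call $Q\subseteq\Omega^L$
\emph{closed} if $z^{\ell\gets\xi}\in Q$ whenever $z\in Q$, $z_\ell=0$, and
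$\xi\in\mu_6$.

\begin{lemma}[Coefficients from values]\label{lem:extract}
Let $p$ have degree less than $12$ in each of $x_1,\ldots,x_L$, and let
$Q\subseteq\Omega^L$ be closed. Given $p(z)$ for all $z\in Q$, we can
compute $p\at z$ for all $z\in Q$ in $O(L|Q|)$ arithmetic operations.
\end{lemma}

\begin{proof}
Define $P_\ell(z)$ by eliminating $x_1,\ldots,x_\ell$ as in $p\at z$ and
substituting $x_i=z_i$ for all $i>\ell$. Then $P_0(z)=p(z)$ and
$P_L(z)=p\at z$. If $z_\ell\ne0$, then $P_\ell(z)=P_{\ell-1}(z)$. If
$z_\ell=0$, eliminate all the other variables first and
apply~\eqref{eq:average} to the remaining polynomial in $x_\ell$. This gives
\[
 P_\ell(z)=\frac16\sum_{\xi\in\mu_6}P_{\ell-1}(z^{\ell\gets\xi})
 \;-\;P_{\ell-1}(z).
\]
Since $Q$ is closed, one pass over $Q$ computes $P_\ell$ on $Q$ from
$P_{\ell-1}$ on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For $d=1$, the $w$ direct multiplications are within the bound, so assume
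$t\ge1$. Take $L,R,S$ from Lemma~\ref{lem:rule}. Since $42^{k+1}\le64^k$ for
$k\ge9$, and $2^t\le2d$,
\begin{equation}\label{eq:size}
 R,S\le42^L\le(2d)^{6k}=O(\min\{n,m\}).
\end{equation}
By adding zeros, raise the middle dimension to $2^t$, and raise $n$ and $m$
to multiples $N=O(n)$ of $R$ and $M=O(m)$ of $S$. Cut $X$ into strips $U_i$
of $R$ rows and $Y$ into strips $V_j$ of $S$ columns. Then $XY$ consists of
$NM/(RS)$ blocks $U_iV_j$, and a requested position is a triple $(i,j,z)$ in
which $z\in\Omega^L$ has exactly $t$ zeros.

\textbf{The algorithm.}
\begin{enumerate}
 \item Tabulate each $f_{U_i}$ and each $g_{V_j}$ on $\Omega^L$.
 \item Let $Q_0$ be the set of requested triples. For $0\le s<t$, form
 $Q_{s+1}$ by replacing one zero of $z$ in a triple of $Q_s$ by an element
 of $\mu_6$, in all possible ways, and removing duplicates. Put
 $Q=Q_0\cup\cdots\cup Q_t$.
 \item For each $(i,j,z)\in Q$, multiply $f_{U_i}(z)$ by $g_{V_j}(z)$.
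 \item For each pair $(i,j)$ occurring in $Q$, apply Lemma~\ref{lem:extract}
 to $f_{U_i}g_{V_j}$ and the set $\{z:(i,j,z)\in Q\}$.
\end{enumerate}
The sets in step~4 are closed by construction, and the products have degree
at most $10$ in each variable. By Lemma~\ref{lem:rule}, the numbers obtained
for the triples in $Q_0$ are the requested entries.

\textbf{Running time.}
There are at most $n+m$ strips, so step~1 takes $\OO((n+m)d^{6k})$ operations
by Lemma~\ref{lem:rule} and~\eqref{eq:size}. In step~2 each triple generates
at most $6t$ others. With sorting and binary search, steps 2--4 therefore
take $\OO(|Q|)$ operations.

We bound $|Q_s|$ in two ways. Each of its triples comes from a request by
choosing $s$ of the $t$ zeros and their new values, so
\[
 |Q_s|\le w\binom ts6^s.
\]
Also, its points have exactly $t-s$ zeros, and $\Omega^L$ has
$\binom L{t-s}6^{kt+s}$ such points. We have $RS=\binom Lt6^{kt}$, and
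$\binom L{r-1}/\binom Lr=r/(L-r+1)\le1/k$ for $1\le r\le t$. Hence
\[
 |Q_s|\le\frac{NM}{RS}\binom L{t-s}6^{kt+s}\le NM\Bigl(\frac6k\Bigr)^s.
\]
As $NM=O(nm)$, summing the smaller bound over $s$ gives~\eqref{eq:count}.

\textbf{Exact arithmetic.}
Let $\zeta$ be a primitive sixth root of unity, so $\zeta^2=\zeta-1$ and
$\Omega\subset\Z[\zeta]$. Let $C\ge1$ bound the magnitudes of the input
entries. The tabulated values lie in $6^{-L}\Z[\zeta]$ and have magnitude at
most $6^LC$. Step~3 multiplies two of them. Each of the $L$ passes in step~4
divides by $6$ once and at most doubles the largest magnitude. Thus every
number that occurs can be stored as $(a+b\zeta)/6^{3L}$, where $a,b$ are
integers of $O(L+\log C)=O(\log(n+m))$ bits. Each operation is exact and
takes polylogarithmic time.
\end{proof}

\section{Applications to fine grained algorithms}\label{sec:applications}

For completeness we derive Corollary~\ref{cor:applications}. The argument
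and its parameters are those of~\cite[Section~3]{KL}.

\subsection{Offline Set Disjointness}

An $(n,d)$-instance of \emph{Offline Set Disjointness} lists subsets
$S_1,\ldots,S_n,T_1,\ldots,T_n$ of $[d]$, together with queries $(i,j)$.
Each query asks whether $S_i$ and $T_j$ are disjoint.

\begin{lemma}\label{lem:disjointness}
For some absolute constant $K$, every $(n,d)$-instance with $d^K\le n$ and
$O(n^2/\sqrt d)$ queries can be solved deterministically in time
$\OO(n^2/d^{1/8})$.
\end{lemma}

\begin{proof}
Let the rows of $X$ and the columns of $Y$ be the indicator vectors of the
$S_i$ and the $T_j$. Query $(i,j)$ asks whether $(XY)_{ij}=0$. Use
Theorem~\ref{thm:main} with $\tau=1/8$, and let $K=\kappa+1$. Its two terms
are $O(n^2/d)$ and $O(d^{1/8}\cdot n^2/d^{1/4})$.
\end{proof}

\subsection{Known reductions}

We use three deterministic reductions, in the forms recorded
in~\cite[Section~3.2]{KL}. All numbers and weights are integers of magnitude
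$n^{O(1)}$. \emph{Exact Triangle} is the problem of detecting a triangle of
total weight zero in an edge-weighted tripartite graph with parts of size
$n$.
\begin{enumerate}
 \item[(a)] (Fischer, Kaliciak, and Polak~\cite{FKP}.) Fix $0<\eta<1$. Suppose
 that Offline Set Disjointness can be solved in truly subquadratic time for
 $O(n)$ sets of size $O(n^\eta)$, a universe of size $O(n^{2\eta})$, and
 $O(n^{2-\eta})$ queries. Then so can 3SUM.
 \item[(b)] (Alman and Vassilevska Williams~\cite{AV}.) For integers
 $16\le d\le n$ and $1\le r\le\sqrt d$, Exact Triangle reduces to $O(nr)$
 many $(n,d)$-instances, each with at most $n^2/\sqrt d$ queries. The
 reduction takes time $\OO(n^3/r+n^{\omega+o(1)}d^{3/2}+n^2dr)$, where
 $\omega<3$ is the exponent of matrix multiplication.
 \item[(c)] (Vassilevska Williams and Williams~\cite{VW09,VW18}.) If Exact
 Triangle can be solved in time $\OO(n^{3-\rho})$ for a fixed $0<\rho<1$,
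 then APSP without negative cycles can be solved in time
 $\OO(n^{3-\rho/3})$.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:applications}]
\emph{3SUM.} Use (a) with $\eta=1/(4K)$. Pad its instances to $\Theta(n)$
sets over a universe of size $d=\Theta(n^{2\eta})$. They have
$O(n^2/\sqrt d)$ queries, so for large $n$ Lemma~\ref{lem:disjointness}
solves them in time $\OO(n^{2-\eta/4})$.

\emph{APSP.} Fix $0<\varepsilon<\min\{1/K,(3-\omega)/2\}$, and use (b) with
$d=\lfloor n^\varepsilon\rfloor$ and $r=\lceil d^{1/16}\rceil$. The reduction
and the $O(nr)$ applications of Lemma~\ref{lem:disjointness} together take
time $\OO(n^{3-\varepsilon/16})$. Now apply (c).
\end{proof}

\end{document}
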